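# Verifying Deformation Retracts of Offsets onto Manifolds with Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A union of balls around a finite sample is the standard model for the space from which the sample was drawn. Sampling theorems promise that this offset deformation retracts to the space, while computations usually report only its homology. Niyogi et al. (2008), Wang and Wang (2018) and Attali et al. (2024) obtain the deformation retraction when the balls cover the space with room to spare. We ask whether it can be verified for an offset that merely covers the space. The answer changes between ambient dimensions four and five. In $\mathbb R^N$ with $N\le4$, a covering offset of radius less than the reach deformation retracts to the space if and only if the two have the same mod 2 Betti numbers. In $\mathbb R^5$ there is a fixed smooth manifold with boundary for which the question is undecidable at every small rational radius, even when the offset is known to have the correct homology and fundamental group. We also show that, in every dimension, one Betti number certifies the fundamental group.

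## 1. Introduction

In topological inference, a compact space $\mathcal M\subset\mathbb R^N$ is studied through the offset $U=\bigcup_{x\in\bar x}B_\epsilon(x)$ of a finite sample $\bar x\subset\mathcal M$. Niyogi et al. [12] proved that $U$ deformation retracts to a closed manifold $\mathcal M$ if $\epsilon$ is small and the sample is $\epsilon/2$-dense. Wang and Wang [18] extended this to manifolds with boundary.

Kim et al. [10] and Attali et al. [1] treat all sets of positive reach. For a noiseless sample of a set of reach $R$, the condition of [1, Theorem 3] is that the offset contain the $\alpha$-neighborhood of $\mathcal M$, where
$$\alpha=R-\sqrt{R^2-\epsilon^2}.\tag{1.1}$$
The resulting density bounds are tight in the worst case.

These conditions are sufficient but not necessary. The obvious necessary condition is $\mathcal M\subset U$, which is not sufficient: two balls can overlap outside $\mathcal M$ and create a spurious cycle. Between the two conditions, one has to examine the offset at hand. Wang and Wang examine theirs by computing homology. They regard this as weak evidence, and leave open how a deformation retraction could be checked on a point cloud [18, Section 6].

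This suggests the question of the present paper. *For an offset that covers $\mathcal M$, when is a homology computation already a proof of deformation retraction? When it is not, can any other computation replace it?*

We answer it in every ambient dimension. For $N\le4$, homology is a complete certificate. The main point is that each triangle of the Čech complex has an edge whose two balls meet inside $\mathcal M$. This lets mod 2 cohomology detect every spurious loop. Duality and a standard argument with projective modules, based on work of Wall [17] and Kaplansky [9], then finish the proof. A similar use of Kaplansky's theorem appears in [11].

For $N\ge5$, no algorithm exists. Pairs of barely overlapping balls were used in [1, Section 4.4] and [10, Example 8] to create spurious cycles. We use many such pairs to draw an arbitrary shape on a hyperplane, just outside a concave part of $\partial\mathcal M$. The shape encodes a word in $\pi_1(\mathcal M)$.

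Reducing topological decision problems to group theory goes back to Markov and Novikov; see [15] for good covers and [19] for topological inference. In those reductions the space to be recognized varies with the input. Here $\mathcal M$ and $\epsilon$ are fixed and known, and the sample lies exactly on $\mathcal M$. Moreover, the usual device of hiding a perfect group in the input is unavailable, by Theorem 3.2.

**Result at a glance.** Let $\epsilon$ be less than the reach. Up to dimension four, deformation retraction is equivalent to coverage together with three equalities of Betti numbers. This is a necessary and sufficient condition, and it needs no margin such as (1.1). From dimension five on, homology still suffices for simply connected spaces. It can fail for every other finitely presented fundamental group, and for one manifold with boundary every algorithm fails.

## 2. Notations and preliminaries

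### 2.1 Offsets and reach

Balls $B_r(p)$ are open. A *domain* is a compact submanifold with boundary of codimension zero. We write $b_j(\cdot)=\dim H_j(\cdot\,;\mathbb F_2)$. A subset of $S$ is *$r$-dense* if the $r$-balls around its points cover $S$.

The *reach* of a compact set $S$ is the supremum of the $R$ such that every $q$ with $d(q,S)<R$ has a unique nearest point $\pi(q)\in S$. It is positive for smooth compact manifolds with boundary. Let $0<R\le\operatorname{reach}(S)$. By [6, Theorem 4.8], $\pi$ is continuous on $\{d(\cdot,S)<R\}$. Moreover, if $0<d(q,S)<R$, $p=\pi(q)$ and $v=(q-p)/\|q-p\|$, then
$$\langle v,x-p\rangle\le\frac{\|x-p\|^2}{2R}\qquad\text{for all }x\in S.\tag{2.1}$$

Throughout, $\mathcal M\subset\mathbb R^N$ is compact, $0<\epsilon<\operatorname{reach}(\mathcal M)$, and $\bar x\subset\mathcal M$ is finite. Different components of $\mathcal M$ have disjoint offsets, so we assume that $\mathcal M$ is connected. We call $U$ a *covering offset* if $\bar x$ is $\epsilon$-dense.

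For a covering offset, $\pi:U\to\mathcal M$ is a retraction. The inclusion is therefore split injective on $\pi_1$ and on homology, and
$$\dim H^j(U,\mathcal M;\mathbb F_2)=b_j(U)-b_j(\mathcal M).\tag{2.2}$$
The inclusion is also a cofibration, since $\mathcal M$ is a closed ANR in an ANR. Hence $U$ deformation retracts to $\mathcal M$ if and only if the inclusion is a homotopy equivalence [7, Corollary 0.20]. We do not require the deformation to follow straight lines.

### 2.2 Two nerves

Let $U$ be a covering offset. The Čech complex $L$ is the nerve of the balls $B_\epsilon(x)$, $x\in\bar x$. The restricted Čech complex $K\subset L$ is the nerve of the sets $\mathcal M\cap B_\epsilon(x)$. *The two complexes have the same vertices.*

Since $\epsilon<\operatorname{reach}(\mathcal M)$, every nonempty intersection of the sets $\mathcal M\cap B_\epsilon(x)$ is contractible ([10, Theorem 9]; see also [2, Lemma 10]). By the nerve theorem, a partition of unity gives a map
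$$(U,\mathcal M)\to(L,K)\tag{2.3}$$
that is a homotopy equivalence on each term ([7, Section 4.G], [4]). Such a map between cofibered pairs is a homotopy equivalence of pairs.

### 2.3 Facts on groups and algorithms

We use four classical results.

* **Kaplansky [9, p. 122].** For any group $G$, if $Q\oplus(\mathbb ZG)^m\cong(\mathbb ZG)^m$ with $m$ finite, then $Q=0$.
* **Stallings; Dranishnikov and Repovš [5].** Every finite 2-complex is homotopy equivalent to a compact polyhedron of dimension at most two in $\mathbb R^4$.
* **Novikov; Boone [3].** Some finitely presented group has an unsolvable word problem.
* **Tarski [16].** First-order statements about real polynomial inequalities with rational coefficients are decidable.

## 3. The main results

**Theorem 3.1.**

(a) *Let $N\le4$. A covering offset $U$ deformation retracts to $\mathcal M$ if and only if $b_j(U)=b_j(\mathcal M)$ for $j=1,2,3$.*

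(b) *Let $N\ge5$. There are a compact smooth 5-manifold with boundary $\mathcal M\subset\mathbb R^N$, semialgebraic over $\mathbb Q$, and $\epsilon_0>0$ with the following property. For each rational $\epsilon\in(0,\epsilon_0)$, no algorithm decides, given an $\epsilon$-dense sample $\bar x\subset\mathcal M\cap\mathbb Q^N$, whether $U$ deformation retracts to $\mathcal M$. This remains true under the promise that $\mathcal M\hookrightarrow U$ induces isomorphisms on $\pi_1$ and on integral homology.*

For fixed $\mathcal M$ and rational data, the test in (a) takes polynomial time. It needs only the simplices of $L$ with at most five vertices, and linear algebra over $\mathbb F_2$.

The two parts rest on Theorems 3.2 and 3.3 respectively.

**Theorem 3.2.** *Let $U$ be a covering offset, with $N$ arbitrary.*

(a) *The map $\pi_1(\mathcal M)\to\pi_1(U)$ is an isomorphism if and only if $b_1(U)=b_1(\mathcal M)$.*

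(b) *If $\mathcal M$ is simply connected, then $\pi_1(U)$ is a free product of copies of $\mathbb Z$ and $\mathbb Z/2$. In this case $U$ deformation retracts to $\mathcal M$ if and only if their integral homology groups are isomorphic.*

**Theorem 3.3.** *Let $G$ be a finitely presented group. There are a smooth domain $\mathcal M\subset\mathbb R^5$, semialgebraic over $\mathbb Q$, with $\pi_1(\mathcal M)\cong G$, and $\epsilon_0>0$ with the following property. For each rational $\epsilon\in(0,\epsilon_0)$, an algorithm turns any word $w$ in the generators of $G$ into an $\epsilon$-dense sample $\bar x\subset\mathcal M\cap\mathbb Q^5$ such that:*

1. *the inclusion $\mathcal M\hookrightarrow U$ induces isomorphisms on $\pi_1$ and on integral homology;*
2. *$U$ deformation retracts to $\mathcal M$ if and only if $w=1$ in $G$.*

The next example is settled by Theorem 3.1, although it misses the margin (1.1) at every radius.

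**Example 3.4.** Sample the unit semicircle at the angles $30^\circ$, $90^\circ$ and $150^\circ$. Put $d=2\sin15^\circ\approx0.518$. For $d<\epsilon<1$ the offset covers the semicircle, and $L$ is a path or a full triangle. So $U$ deformation retracts to the semicircle.

Now start at an endpoint and move a distance $\alpha=1-\sqrt{1-\epsilon^2}$ directly away from the nearest sample point. The resulting point is at distance $d+\alpha$ from the sample. This exceeds $\epsilon$, because $\epsilon-\alpha\le\sqrt2-1<d$.

## 4. Proofs of the main results

Lemmas 4.1–4.3 give Theorem 3.2 and Theorem 3.1(a). Lemmas 4.4–4.6 construct offsets with prescribed topology. Lemmas 4.7 and 4.8 choose that topology so as to prove Theorem 3.3 and Theorem 3.1(b).

### 4.1 The fundamental group

**Lemma 4.1.** *If $x,y\in\mathcal M$ and $\|x-y\|<\sqrt3\,\epsilon$, then $\mathcal M\cap B_\epsilon(x)\cap B_\epsilon(y)\ne\emptyset$.*

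*Proof.* Every point of the segment $[x,y]$ is at distance less than $\epsilon$ from $\mathcal M$. So $\pi$ is continuous on the segment, and it fixes the endpoints. Choose $q\in[x,y]$ such that $p=\pi(q)$ has the same distance $r$ from $x$ and $y$. We show that $r<\epsilon$.

Say $\|q-x\|\le\|q-y\|$. Then
$$r\le\|p-q\|+\|q-x\|\le2\|q-x\|\le\|x-y\|<\sqrt3\,\epsilon.$$
If $p$ is the midpoint of $[x,y]$, we are done. Otherwise $p$ is not on the segment. By (2.1) with $R=\epsilon$, each of the angles $\angle xpq$ and $\angle qpy$ is at least $\arccos(r/2\epsilon)$. Their sum is the apex angle of the isosceles triangle $xpy$. Hence
$$\|x-y\|^2\ge4r^2\Big(1-\frac{r^2}{4\epsilon^2}\Big)=3\epsilon^2+\frac{(r^2-\epsilon^2)(3\epsilon^2-r^2)}{\epsilon^2}.$$
Both $\|x-y\|^2$ and $r^2$ are less than $3\epsilon^2$, so $r<\epsilon$. ∎

**Lemma 4.2.** *Every triangle of $L$ has an edge in $K$.*

*Proof.* If the balls around $x,y,z$ have a common point $c$, then
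$$\|x-y\|^2+\|y-z\|^2+\|z-x\|^2\le3\big(\|x-c\|^2+\|y-c\|^2+\|z-c\|^2\big)<9\epsilon^2.$$
Apply Lemma 4.1 to the shortest side. ∎

*Proof of Theorem 3.2.* (a) An isomorphism on $\pi_1$ gives equality of $b_1$. Conversely, suppose that $b_1(U)=b_1(\mathcal M)$. Then $H^1(L,K;\mathbb F_2)=0$ by (2.2) and (2.3).

Define a cochain $c$ on the edges of $L$. Put $c(e)=0$ if $e$ is homotopic in $L$, with its endpoints fixed, to a path in $K$. Put $c(e)=1$ otherwise. Clearly $c$ vanishes on $K$.

By Lemma 4.2, $c$ vanishes on at least one edge of each triangle. If it vanishes on two edges, it vanishes on the third. So each triangle has zero or two edges with $c=1$, and $c$ is a relative cocycle.

The pair $(L,K)$ has no nonzero relative 0-cochains, so $H^1(L,K;\mathbb F_2)=0$ forces $c=0$. Every edge loop of $L$ can thus be moved into $K$, and $\pi_1(K)\to\pi_1(L)$ is onto. It is injective because $\mathcal M$ is a retract of $U$.

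(b) Now $\pi_1(U)\cong\pi_1(L/K)$. The complex $L/K$ has one vertex, and by Lemma 4.2 its 2-cells give relators of length at most two. A relator of length one, or one involving two different generators, lets us eliminate a generator without lengthening any relator. When no more eliminations are possible, each nontrivial relator has the form $e^{\pm2}$ for a generator $e$. This proves the first claim.

Suppose that the integral homology groups of $U$ and $\mathcal M$ are isomorphic. They are finitely generated, so the split injections induced by the inclusion are isomorphisms. By (a), $U$ is simply connected. Whitehead's theorem shows that the inclusion is a homotopy equivalence. The converse is clear. ∎

### 4.2 Ambient dimension at most four

**Lemma 4.3.** *Let $N\le4$, and let $U$ be a covering offset with $b_3(U)=b_3(\mathcal M)$. Let $\mathcal A$ be any local coefficient system on $\mathcal M$, extended to $U$ by $\pi$. Then $H^j(U,\mathcal M;\mathcal A)=0$ for all $j\ge3$.*

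*Proof.* Choose $\epsilon<r<\operatorname{reach}(\mathcal M)$ and put $T=\{d(\cdot,\mathcal M)\le r\}$. By [6, Theorem 4.8], $T$ is a $C^1$ domain that deformation retracts to $\mathcal M$. The system $\mathcal A$ extends to $T$ by $\pi$.

We have $U=\{\psi>0\}$, where
$$\psi(q)=\sum_{x\in\bar x}\max\{0,\epsilon^2-\|q-x\|^2\}^3.$$
This function is $C^2$ and semialgebraic, so it has finitely many critical values. For small $\eta>0$, the set $U'=\{\psi\ge\eta\}$ is therefore a domain that contains $\mathcal M$ and is a deformation retract of $U$.

Let $V=T\setminus\operatorname{int}U'$. It is a compact orientable $N$-manifold with boundary $\partial U'\sqcup\partial T$. The exact sequence of the triple $(T,U',\mathcal M)$, excision and Poincaré–Lefschetz duality give
$$H^j(U,\mathcal M;\mathcal A)\cong H^{j+1}(T,U';\mathcal A)\cong H^{j+1}(V,\partial U';\mathcal A)\cong H_{N-j-1}(V,\partial T;\mathcal A).$$
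For $j\ge3$ the last degree is negative, unless $N=4$ and $j=3$.

In that case, first take constant coefficients $\mathbb F_2$. By (2.2) we get $H_0(V,\partial T;\mathbb F_2)=0$, so every component of $V$ meets $\partial T$. It follows that $H_0(V,\partial T;\mathcal A)=0$ for every $\mathcal A$. ∎

*Proof of Theorem 3.1(a).* The equalities are clearly necessary, so assume that they hold. By Theorem 3.2, $K$ and $L$ have the same fundamental group $G$. Let $C=C_*(\widetilde L,\widetilde K)$ be the relative chain complex of the universal covers. It is a bounded complex of finitely generated free $\mathbb ZG$-modules.

We have $C_0=0$. Also $H_1(C)=0$, because both covers are simply connected. So $\partial_2:C_2\to C_1$ is split surjective.

By Lemma 4.3, $H^j(\operatorname{Hom}_{\mathbb ZG}(C,\mathcal A))=0$ for all $j\ge3$ and all modules $\mathcal A$. Suppose that the top degree of $C$ is $m\ge3$, and take $\mathcal A=C_m$. The identity of $C_m$ is then a coboundary, which means that $\partial_m$ is split injective. We may therefore split off the contractible summand $C_m\to\partial C_m$. What remains is a shorter complex of finitely generated projective modules with the same cohomology.

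Repeat this down to degree two, and then split off $C_1$ using $\partial_2$. We find that $C$ is the direct sum of a contractible complex and a projective module $Q$ in degree two. Consequently
$$Q\oplus\bigoplus_{j\text{ odd}}C_j\cong\bigoplus_{j\text{ even}}C_j.$$

The ranks of the two free modules differ by $\chi(L)-\chi(K)$. This is zero: both spaces are connected, their Betti numbers agree in degrees $1,2,3$, and their homology vanishes in higher degrees. Kaplansky's theorem gives $Q=0$.

Thus $\widetilde K\to\widetilde L$ is a homology isomorphism. By Whitehead's theorem, $K\to L$ is a homotopy equivalence, and so is $\mathcal M\to U$. ∎

### 4.3 Offsets with prescribed topology

We need the reconstruction theorem of [12, 18] for sets with corners. The following is a version of [1, Theorem 3] for open balls. We include the short proof.

**Lemma 4.4.** *Let $S$ be compact with reach at least $R$, and let $0<r\le R/2$. The union of the $r$-balls around a finite $r/2$-dense subset of $S$ deformation retracts to $S$.*

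*Proof.* Let $x$ be a sample point and $q\in B_r(x)\setminus S$. Write $q=p+hv$, with $p=\pi(q)$, $\|v\|=1$ and $0<h<r$. It suffices to show that $[p,q]$ lies in the union. By (2.1),
$$r^2>\|q-x\|^2\ge(1-h/R)\|x-p\|^2\ge\tfrac12\|x-p\|^2.$$
Using (2.1) again gives $\langle v,x-p\rangle\le r^2/R\le r/2$. So $\|p+sv-x\|$ increases for $s\ge r/2$, and $p+sv\in B_r(x)$ whenever $r/2\le s\le h$. For $s\le r/2$, use a sample point in $B_{r/2}(p)$. ∎

We now define the manifold. Let $\Omega\subset\mathbb R^4$ be a closed ball with rational center and radius. Let $f$ be a polynomial with rational coefficients, and put $W_c=\{y\in\Omega:f(y)\le c\}$. We assume that
$$f>\tfrac14\text{ on }\partial\Omega,\qquad f|_\Omega\text{ has no critical value in }[0,\tfrac14],\qquad W_0\text{ is nonempty and connected.}\tag{4.1}$$
Put $g(t)=t^2-t^4$ and
$$\mathcal M=\{(y,t)\in\Omega\times\mathbb R:f(y)\le g(t)\},\qquad\mathcal M_s=\mathcal M\cap\{t\ge s\}.\tag{4.2}$$
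The critical values of $g$ are $0$ and $1/4$, so $\mathcal M$ is a smooth domain. It has the shape of an hourglass. Its waist is $W_0\times\{0\}$, and its widest slices are at $t=\pm t_0$, where $t_0=1/\sqrt2$.

Let $E=W_{1/4}\times\{t_0\}$. For $0\le s\le t_0$, moving $t$ linearly to $t_0$ deformation retracts $\mathcal M_s$ to $E$. Since $W_0\subset W_{1/4}$ is a homotopy equivalence, each half of $\mathcal M$ deformation retracts to the waist. Hence $E\hookrightarrow\mathcal M$ is a homotopy equivalence.

**Lemma 4.5.** *There is $R_0>0$ such that $\operatorname{reach}(\mathcal M_s)\ge R_0$ for all $s\in[0,\frac12]$.*

*Proof.* Put $\Phi(y,t)=f(y)-g(t)$. Let $p$ be a nearest point of $\mathcal M_s$ to $q=p+hv$, where $h>0$ and $\|v\|=1$. If both constraints $\Phi\le0$ and $t\ge s$ are active at $p$, then $f=g(s)\in[0,\frac14]$ there. So the gradients of the active constraints are always independent, and
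$$v=\lambda\nabla\Phi(p)-\mu e_t,\qquad\lambda,\mu\ge0,$$
where the multiplier of an inactive constraint is zero.

Suppose that $\lambda>0$. If $\mu=0$, then $\lambda=1/\|\nabla\Phi(p)\|$. If $\mu>0$, then $\lambda\le1/\|\nabla f\|$, evaluated at a point where $0\le f\le\frac14$. So $\lambda$ is bounded independently of $p$ and $s$.

Taylor's formula for $\Phi$ now gives $\langle v,x-p\rangle\le\|x-p\|^2/(2R_0)$ for all $x\in\mathcal M_s$, with a uniform $R_0>0$. Therefore
$$\|q-x\|^2\ge h^2+(1-h/R_0)\|x-p\|^2,$$
and the nearest point is unique when $h<R_0$. ∎

Let $\kappa$ be the maximum of $1/\|\nabla f\|$ on $\{y\in\Omega:0\le f(y)\le\frac14\}$. Following the gradient of $f$ shows that $d(y,W_0)\le\kappa f(y)$ on this set. Fix
$$\epsilon_0=\tfrac12\min\{1,\ R_0,\ 1/\kappa,\ \operatorname{reach}(\mathcal M),\ \operatorname{reach}(\partial\mathcal M)\}.$$

For a smooth domain $Z$ with $W_0\subset Z\subset\operatorname{int}W_{1/4}$, define
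$$D(Z)=\big(W_{1/4}\times\{\pm t_0\}\big)\cup\big(Z\times[-t_0,t_0]\big).$$
This is the double mapping cylinder of $W_{1/4}\hookleftarrow Z\hookrightarrow W_{1/4}$. In the next lemma it is essential that $\epsilon$ does not depend on $Z$.

**Lemma 4.6.** *For every such $Z$ and every $\epsilon\in(0,\epsilon_0)$, there is an $\epsilon$-dense sample $\bar x\subset\mathcal M\cap\mathbb Q^5$ with $(U,\mathcal M)\simeq(D(Z),E)$.*

*Proof.* A diffeomorphism of $W_{1/4}$ that preserves $W_0$ and moves points along gradient lines squeezes $Z$ into $W_{g(\epsilon/2)}$. It does not change the pair $(D(Z),E)$ up to homeomorphism. So assume that $Z\subset W_{g(\epsilon/2)}$.

*The sample.* Choose a rational $\tau\in(\epsilon/2,\epsilon)$ so close to $\epsilon$ that
$$\rho:=\sqrt{\epsilon^2-\tau^2}\le\tfrac12\operatorname{reach}(Z)$$
and every point of $\mathcal M_\tau$ is within $\epsilon/4$ of $\mathcal M_\epsilon$. The sets $\mathcal M_\epsilon$ and $Z$ are the closures of their interiors. We can therefore choose finite sets of rational points $\bar a\subset\mathcal M_\epsilon$ and $\bar z\subset Z$ that are $\epsilon/4$-dense and $\rho/2$-dense respectively. Put
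$$\bar x_+=\bar a\cup(\bar z\times\{\tau\})\subset\mathcal M_\tau.$$
Let $\bar x_-$ be its mirror image under $t\mapsto-t$, and let $\bar x=\bar x_+\cup\bar x_-$. Write $U_\pm$ for the $\epsilon$-offset of $\bar x_\pm$.

The set $\bar x_+$ is $\epsilon/2$-dense in $\mathcal M_\tau$. By Lemmas 4.4 and 4.5, $U_+$ deformation retracts to $\mathcal M_\tau$, and hence to $E$.

*Coverage.* By symmetry, it remains to cover the points $(y,t)\in\mathcal M$ with $0\le t\le\tau$. For such a point, $d(y,Z)\le d(y,W_0)\le\kappa t^2$. So some $z\in\bar z$ has $\|y-z\|<\kappa t^2+\rho/2$. Since $2\kappa^2t^2\le1$,
$$\|y-z\|^2+(\tau-t)^2\le2\kappa^2t^4+\tfrac12\rho^2+\tau^2-t^2<\epsilon^2.$$
Thus $\mathcal M\subset U$.

*The overlap.* All centers in $\bar x_+$ have positive last coordinate. Hence
$$U_+\cap U_-=\{(y,t):(y,-|t|)\in U_+\},$$
and this set deformation retracts vertically to its slice at $t=0$. The balls around $\bar a$ do not meet that hyperplane. So the slice is exactly $\bigcup_{z\in\bar z}B_\rho(z)\subset\mathbb R^4$, which deformation retracts to $Z$ by Lemma 4.4.

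*The homotopy type.* Let $D_\pm=D(Z)\cap\{\pm t\ge0\}$. The balls around $\bar z\times\{\tau\}$ cover $Z\times[0,\tau]$, and the rest of $D_+$ lies in $\mathcal M_\tau$. So $D_+\subset U_+$, and both sets deformation retract to $E$. We have shown that the three inclusions
$$D_+\subset U_+,\qquad D_-\subset U_-,\qquad D_+\cap D_-=Z\times\{0\}\subset U_+\cap U_-$$
are homotopy equivalences.

Both unions are homotopy pushouts, since one is glued along cofibrations and the other is an open cover of a metric space. Hence $D(Z)\subset U$ is a homotopy equivalence. So is $E\subset\mathcal M$, and the lemma follows. ∎

### 4.4 Encoding a word

Fix a finitely presented group $G$. Choose a connected polyhedron $P\subset\mathbb R^4$ of dimension at most two with $\pi_1(P)\cong G$, and a smooth regular neighborhood $W$ of $P$ [8]. By general position, paths and loops in $W$ can be pushed off $P$, and then into $\partial W$. So $\partial W$ is connected and $\pi_1(\partial W)\to G$ is onto.

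On a large ball $\Omega$, take a smooth function that has $W$ as its zero sublevel set, has no critical value in $[-1,1]$, and exceeds $1$ on $\partial\Omega$. Approximate it in $C^1$ by a rational polynomial $f$. Then (4.1) holds, and $W_c$ is isotopic to $W$ for $0\le c\le\frac14$. Define $\mathcal M$ by (4.2), so that $\mathcal M\simeq P$.

For a based map $\varphi:F\to F$, let $T(\varphi)$ be its mapping torus. The base point traces a circle in $T(\varphi)$. For a loop $w$ in $P$, we write $P\cup_wT(\varphi)$ for the space obtained by gluing this circle along $w$. Put
$$A=\begin{pmatrix}2&1\\1&1\end{pmatrix}=\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
Let $\sigma$ be the based self-map of $S^2\vee S^2$, unique up to homotopy, that acts by $A$ on $H_2$. Define $P_w=P\cup_wT(\sigma)$.

**Lemma 4.7.** *For each $w$ there is a smooth domain $Z$, with $W_0\subset Z\subset\operatorname{int}W_{1/4}$, such that $(D(Z),E)\simeq(P_w,P)$.*

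*Proof.* *A loop of shapes in $\mathbb R^3$.* Let $H$ be the half-space $\{u_3\le0\}$ with two smooth unknotted 1-handles, standing side by side like arches in a vertical plane. The arches give a basis of $H_1(H)=\mathbb Z^2$.

Slide the right foot of the left arch over the right arch. The two arches are now nested. Move the inner one out sideways and put it back on the right. This isotopy returns $H$ to itself, and acts on $H_1(H)$ by an elementary matrix with off-diagonal entry $\pm1$. Reversing the move changes the sign, and its mirror image gives the transposed matrix.

By isotopy extension, there is therefore a compactly supported isotopy $\theta_s$ of $\mathbb R^3$ such that $\theta_0=\mathrm{id}$, $\theta_1(H)=H$, and $\theta_1$ acts on $H_1(H)$ by $A$. We take it stationary near $s=0$ and $s=1$. After scaling, its support and both handles lie in the interior of the cube $J=[-1,1]^3$. Put
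$$Y=\{(s,u)\in S^1\times J:u\in\theta_s(H)\},\qquad S^1=\mathbb R/\mathbb Z.$$
This is the mapping torus of $\theta_1|_{H\cap J}$, and $\theta_1$ fixes the bottom face of $J$.

*Placing it along $w$.* Represent the free homotopy class of $w$ by an embedded circle in the orientable 3-manifold $\partial W_{1/8}$. A tubular neighborhood and the gradient flow of $f$ give an embedding $S^1\times J\to W_{1/4}$ on which $f=\frac18+\frac{u_3}{16}$. In these coordinates, $W_{1/8}$ is $\{u_3\le0\}$. Replace this part of $W_{1/8}$ by $Y$, and call the resulting smooth domain $Z$.

The domain $Z$ deformation retracts to $W_{1/16}\cup Y$. These two pieces meet in the product of $S^1$ with the bottom face of $J$. The pair formed by $H\cap J$ and that face is homotopy equivalent to $(S^1\vee S^1,\text{point})$. Hence
$$Z\simeq P\cup_wT(\varphi),$$
where $\varphi$ is a based self-map of $S^1\vee S^1$ that acts by $A$ on $H_1$.

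The box $S^1\times J$ retracts fiberwise to its bottom. So the inclusion $Z\subset W_{1/4}$ corresponds to the retraction $P\cup_wT(\varphi)\to P$ that collapses each fiber of the mapping torus.

Thus $D(Z)$ is equivalent to the double mapping cylinder of this retraction, with $E$ corresponding to one end. Collapse the subcylinder over $P$ onto $P$. This is a homotopy equivalence, and it replaces each fiber $S^1\vee S^1$ by its reduced suspension. The result is $P\cup_wT(\Sigma\varphi)$. Since $\Sigma\varphi\simeq\sigma$, the lemma follows. ∎

**Lemma 4.8.** *The inclusion $P\subset P_w$ induces isomorphisms on $\pi_1$ and on integral homology. It is a homotopy equivalence if and only if $w=1$ in $G$.*

*Proof.* The space $P_w$ is obtained from $P\vee S^2\vee S^2$ by attaching two 3-cells, so $\pi_1$ is unchanged. The relative chain complex of the universal covers is
$$(\mathbb ZG)^2\xrightarrow{\ I-wA\ }(\mathbb ZG)^2,\tag{4.3}$$
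in degrees three and two. With integer coefficients the differential becomes $I-A$, which has determinant $-1$. So $H_*(P_w,P;\mathbb Z)=0$. If $w=1$, then (4.3) is itself an isomorphism, and Whitehead's theorem applies.

Suppose that $w\ne1$. Since $\mathbb ZG$ is free over $\mathbb Z\langle w\rangle$, the cokernel of (4.3) is a direct sum of copies of the cokernel of $I-wA$ over $\mathbb Z\langle w\rangle$. If $w$ has infinite order, the latter is $\mathbb Z^2$. If $w$ has order $m\ge2$, it is $\mathbb Z^2/(A^m-I)\mathbb Z^2$, a group of order $\operatorname{tr}(A^m)-2\ge5$. In both cases $\pi_2(P_w,P)\ne0$. ∎

*Proof of Theorem 3.3.* By Lemmas 4.6 and 4.7, for each $w$ there is a rational $\epsilon$-dense sample with
$$(L,K)\simeq(U,\mathcal M)\simeq(P_w,P).$$
By Lemma 4.8, every such sample has properties 1 and 2. It remains to find one algorithmically.

Fix simplicial models of $P$ and of $T(\sigma)$ with its base circle, and edge loops in $P$ for the generators of $G$. Given $w$, join the base circle to the edge loop $w$ by a triangulated mapping cylinder. This produces a finite simplicial model of $(P_w,P)$.

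Now enumerate the finite subsets of $\mathbb Q^5$. For each one, Tarski's procedure tests whether $\bar x\subset\mathcal M\subset U$, and computes $(L,K)$.

In parallel over all samples that pass, search for a homotopy equivalence of pairs $(L,K)\simeq(P_w,P)$. By simplicial approximation [13, Sections 3.4–3.5], an equivalence exists exactly when it has a finite, checkable witness. The witness consists of simplicial maps on iterated subdivisions in both directions, together with chains of contiguous maps for the two homotopies. A suitable sample exists, so the search terminates. ∎

*Proof of Theorem 3.1(b).* Apply Theorem 3.3 to a group with unsolvable word problem. An algorithm for deformation retraction, even under the stated promise, would decide whether $w=1$. For $N>5$, regard $\mathcal M$ as a subset of $\mathbb R^5\subset\mathbb R^N$. Orthogonal projection deformation retracts the offset in $\mathbb R^N$ to the offset in $\mathbb R^5$, so the same reduction applies. ∎

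## 5. Examples

**Two surfaces in $\mathbb R^3$.** The experiments of [18] use a cylinder and a torus with a cap removed. For these surfaces, $(b_1,b_2)$ is $(1,0)$ and $(2,0)$ respectively. Take any $\epsilon$ below the reach and any $\epsilon$-dense sample. By Theorem 3.1(a), finding these two numbers for the Čech complex at radius $\epsilon$ proves that the offset deformation retracts to the surface. Finding any others disproves it. The test uses the Čech complex at that one radius, rather than the Vietoris–Rips barcodes computed in [18].

**A thickened circle in $\mathbb R^5$.** The polynomial $f=(y_1^2+y_2^2-1)^2+y_3^2+y_4^2-\frac14$ satisfies (4.1) on the ball of radius two, with $P$ a circle. It gives
$$\mathcal M=\Big\{(y_1^2+y_2^2-1)^2+y_3^2+y_4^2+\big(t^2-\tfrac12\big)^2\le\tfrac12\Big\}\simeq S^1.$$
Let $w$ generate $\pi_1(\mathcal M)$. For every small $\epsilon$, Lemmas 4.6–4.8 give a covering offset with the homology and fundamental group of a circle, but with $\pi_2(U)\cong\mathbb Z^2$.

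**A neighborhood that is not an offset.** Theorem 3.1(a) is false for general neighborhoods. Let $\mathcal M$ be a round ball in $\mathbb R^4$. By Section 2.3, we can place next to it a tiny acyclic polyhedron with nontrivial fundamental group. Join the two by an arc and take an open regular neighborhood. This set can lie arbitrarily close to $\mathcal M$ and has the same homology, but it does not deformation retract to $\mathcal M$. Lemma 4.2 is what excludes this behavior for offsets.

## 6. Discussions

For covering offsets, a homology computation verifies deformation retraction in ambient dimension at most four. In every higher dimension there is a manifold with boundary for which no algorithm decides it. Two questions remain.

First, the negative result uses the boundary. The sample points that draw $Z$ range over a full-dimensional slice of $\mathcal M$, and the drawing lies outside a concave part of $\partial\mathcal M$. Our positive results include closed manifolds, but we do not know whether the problem is undecidable for some fixed closed manifold.

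Second, the samples of Theorem 3.3 are carefully arranged, and they cover $\mathcal M$ with very little margin. The coverage threshold for random samples on manifolds with boundary is studied in [14]. Near that threshold, how likely is a random covering offset to pass the homology test and still fail to deformation retract?
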